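\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ta}{\theta_\alpha}
\newcommand{\vta}{\vartheta_\alpha}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\vt}{\widetilde{\vartheta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Superquantile estimation from exceedances]
{A sharp large deviation trade-off for superquantile estimation from exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual recursive estimators of a superquantile read the value of an observation only
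when it exceeds a running estimate of the quantile. We determine what this costs in large
deviations. Let $e_+$ and $e_-$ be the fractions of the optimal error exponents that an
estimator guarantees against overestimation and underestimation, over smooth positive
densities with all exponential moments. For every procedure that sees only the exceedances
over a consistent quantile estimate, whatever its memory, we prove that $e_++e_-\leq 1$.
Every point of the boundary is attained. If $e_+=1$, then at each of these densities the
underestimation exponent is at most the convex envelope of the optimal one. The
two-time-scale algorithms of Bercu, Costa and Gadat, with a deterministic start and steps
$a_1n^{-a}$ and $1/n$ where $1/2<a<1$, attain this envelope.
\end{abstract}

\maketitle

\section{Introduction}

A recursive estimator is usually judged by comparison with the estimator that keeps the
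whole sample. For the superquantile, or conditional value at risk, the comparison has so far
been favourable. Bercu, Costa and Gadat \cite{BCG} proved a central limit theorem, a
quadratic strong law and a law of the iterated logarithm for two very simple algorithms.
With suitable steps, the constant in all three is the asymptotic variance of the empirical
superquantile.

Fix $\alpha\in(0,1)$ and identify each distribution on $\dR$ with its distribution function.
Put $\ell(u,y)=u+(y-u)^+/(1-\alpha)$. The superquantile of a distribution $Q$ is
\begin{equation}\label{RU}
S(Q)=\frac{1}{1-\alpha}\int_\alpha^1Q^{-1}(v)\,dv=\min_{u\in\dR}\int\ell(u,y)\,dQ(y)
\ \in(-\infty,+\infty],
\end{equation}
and the minimum is attained at every $\alpha$-quantile of $Q$, see \cite{RU}. Let
$X,X_1,X_2,\ldots$ be independent with distribution $F$, and write $\ta=F^{-1}(\alpha)$ and
$\vta=S(F)$.

We ask whether the agreement with the empirical superquantile extends to the probability of
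an error of fixed size. In general it does not, and no choice of steps or of update formula
can restore it. The obstruction is that these algorithms discard the values which fall below
the current quantile estimate. We obtain the exact price of doing so, and we show that the
algorithms of \cite{BCG} are extremal among all procedures of this kind.

Earlier work is reviewed in Section \ref{S-O} and our theorems are stated in Section
\ref{S-MR}. Section \ref{S-A} sets up the change of measure from which the lower bounds are
derived in Section \ref{S-LB}. Section \ref{S-UB} shows that they are attained, and Section
\ref{S-T} treats log-concave and heavy-tailed distributions.

\section{Overview of previous work}\label{S-O}

Up to a shift of index, the algorithms of \cite{BCG} consist of the Robbins--Monro recursion
\begin{equation}\label{RM}
\theta_n=\theta_{n-1}-a_n\bigl(\rI_{\{X_n\leq\theta_{n-1}\}}-\alpha\bigr)
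\end{equation}
followed by either the standard or the convexified update,
\begin{equation}\label{ALGO}
\left\{
\begin{aligned}
\vh_n&=(1-b_n)\vh_{n-1}+\frac{b_n}{1-\alpha}X_n\rI_{\{X_n>\theta_{n-1}\}},\\
\vt_n&=(1-b_n)\vt_{n-1}+b_n\,\ell(\theta_{n-1},X_n).
\end{aligned}
\right.
\end{equation}
If $F$ is continuous and strictly increasing, $\sum a_n=\infty$ and $\sum a_n^2<\infty$, then
$\theta_n\to\ta$ almost surely \cite{RM,RS}. Among the steps studied in \cite{BCG}, the best
asymptotic behavior of the superquantile estimates is obtained for
\begin{equation}\label{STEPS}
a_n=\frac{a_1}{n^a},\qquad b_n=\frac1n,\qquad a_1>0,\quad \frac12<a<1.
\end{equation}
The convexified update was used earlier, with a single time scale and averaging, by Bardou,
Frikha and Pag\`es \cite{BFP}. Costa and Gadat \cite{CG} inserted the Ces\`aro mean
$\overline\theta_n$ in the standard update and bounded the quadratic risk. Cr\'epey, Frikha,
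Louzi and Pag\`es \cite{CFLP} proved central limit theorems for nested and multilevel
versions. These works do not give error exponents.

For the empirical superquantile $S(F_n)$, where $F_n$ is the empirical distribution,
exponential inequalities are due to Brown \cite{Brown} and a large deviation principle to
Gao and Wang \cite{GW}. With $K$ denoting relative entropy, the relevant rate function is
\begin{equation}\label{DEFI}
I_F(x)=\inf\bigl\{K(Q|F):\ S(Q)=x\bigr\}.
\end{equation}
By Bahadur's change of measure \cite{Bahadur}, a consistent estimator cannot improve on $I_F$
at its continuity points. Since $S$ is concave, entropy projections on $\{S\geq x\}$ are
convex problems, while those on $\{S\leq x\}$ are not. Agrawal, Koolen and Juneja \cite{AKJ}
met this asymmetry in a bandit problem, with the arguments of $K$ exchanged.

Large deviations of stochastic algorithms have their own literature, see Dupuis and Kushner
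\cite{DK} and Hult, Lindhe, Nyquist and Wu \cite{HLNW}. These papers describe how a given
recursion leaves its mean trajectory. We know of no earlier computation of the exponents of
\eqref{ALGO}, and of no lower bound beyond Bahadur's for the class of procedures defined
below.

\section{Main results}\label{S-MR}

We work with two classes of distributions.
\begin{itemize}
\item[$(\cD)$] $F\in\cD$ if $\dE_F|X|<\infty$ and $F$ has a positive continuous density $f$
on $\dR$.
\item[$(\cG)$] $F\in\cG$ if moreover $f$ is $C^\infty$ and $\dE_F[e^{\lambda|X|}]<\infty$ for
all $\lambda>0$.
\end{itemize}

An \emph{exceedance procedure} consists of thresholds $\theta_n\in[-\infty,\infty)$, $n\geq0$,
and real estimates $T_n$, $n\geq 1$, with two properties. First, $\theta_n$ and $T_n$ are
measurable functions, not depending on $F$, of
\begin{equation}\label{OBS}
\bigl(U,\ X_1\vee\theta_0,\ \ldots,\ X_n\vee\theta_{n-1}\bigr),
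\end{equation}
where $U$ is a random seed independent of the data. Second, $\theta_n\to\ta$ in probability
for every $F\in\cG$. Memory and computing time are unrestricted.

Both algorithms \eqref{ALGO} are exceedance procedures, for any $(b_n)$ and any $(a_n)$ that
makes \eqref{RM} consistent. So are their averaged versions, and so is the algorithm of
\cite{CG}, with threshold $\theta_n\wedge\overline\theta_n$.

The error exponent of a sequence of estimates $(T_n)$ is
\begin{equation*}
\cE_F(x)=
\begin{cases}
\displaystyle\liminf_{n\to\infty}-\tfrac1n\log\dP_F(T_n\geq x)&\text{if }x>\vta,\\[1ex]
\displaystyle\liminf_{n\to\infty}-\tfrac1n\log\dP_F(T_n\leq x)&\text{if }x<\vta.
\end{cases}
\end{equation*}
Its \emph{efficiency against overestimation} $e_+$ is the largest $e\in[0,1]$ such that
$\cE_F(x)\geq eI_F(x)$ for all $F\in\cG$ and all $x>S(F)$. Its \emph{efficiency against
underestimation} $e_-$ is defined in the same way with $x<S(F)$. The empirical superquantile
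has $e_+=e_-=1$, see \eqref{EMP}. Our first two theorems determine the efficient frontier for
exceedance procedures.

\begin{thm}\label{T-TRADE}
Every exceedance procedure satisfies
\begin{equation}\label{TRADE}
e_++e_-\leq1.
\end{equation}
\end{thm}

\begin{thm}\label{T-SHARP}
For every $e\in[0,1]$, there is an exceedance procedure with $e_+=e$ and $e_-=1-e$. It can be
chosen so that, for every $F\in\cD$,
\begin{equation}\label{CLOSE}
\theta_n\to\ta\qquad\text{and}\qquad T_n-S(F_n)=O(1/n)\qquad\text{a.s.}
\end{equation}
\end{thm}

\begin{rem}
The best efficiency available on both sides is therefore exactly $1/2$, for every $\alpha$.
By \eqref{CLOSE}, the loss cannot be detected by a central limit theorem, a quadratic strong
law or a law of the iterated logarithm. The procedures of Theorem \ref{T-SHARP} store a
growing number of observations, and we do not claim that the whole frontier can be reached
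with bounded memory.
\end{rem}

The efficiencies are worst-case quantities. At the end $e_+=1$ of the frontier, the loss can
be identified for each distribution separately. Let $J_F$ be the \emph{convex envelope} of
$I_F$, that is, its largest convex minorant.

\begin{thm}\label{T-ENV}
Consider an exceedance procedure with $e_+=1$. For every $F\in\cD$ and every $x<\vta$,
\begin{equation}\label{ENV}
\liminf_{n\to\infty}\frac1n\log\dP_F(T_n\leq x)\geq-J_F(x).
\end{equation}
\end{thm}

\begin{thm}\label{T-LDP}
Assume \eqref{STEPS} and let $\theta_0$ be deterministic. Let $T_n$ be either $\vh_n$ or
$\vt_n$. For every $F\in\cG$,
\begin{align}
\lim_{n\to\infty}\frac1n\log\dP_F(T_n\geq x)&=-I_F(x)\qquad\text{if }x>\vta,\label{LDPUP}\\
\lim_{n\to\infty}\frac1n\log\dP_F(T_n\leq x)&=-J_F(x)\qquad\text{if }x<\vta.\label{LDPLOW}
\end{align}
Both algorithms have $e_+=1$ and $e_-=0$. For $T_n=\vt_n$, the limit \eqref{LDPLOW} holds for
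every $F\in\cD$, and $\dP_F(\vt_n\leq x)\leq\exp(-nJ_F(x))$ for all $n\geq1$ and $x<\vta$.
\end{thm}

\begin{rem}
Thus, among exceedance procedures with $e_+=1$, a recursion on two real numbers has the best
underestimation exponent simultaneously for all $F\in\cG$ and all $x<\vta$. By Lemma
\ref{L-RATE}, this exponent is
$$
J_F(x)=\sup_{\lambda\leq0}\ \inf_{u\in\dR}
\Bigl\{\lambda x-\log\dE_F\bigl[e^{\lambda\ell(u,X)}\bigr]\Bigr\}.
$$
\end{rem}

Our last theorem shows that passing to the envelope may cost nothing or everything.

\begin{thm}\label{T-TAIL}
Let $F\in\cD$. Then $I_F(x)>0$ for all $x<\vta$, and the following hold.
\begin{itemize}
\item[(i)] If $f$ is log-concave, then $J_F=I_F$.
\item[(ii)] The envelope $J_F$ vanishes on the whole of $(-\infty,\vta]$ if and only if
$\dE_F[e^{-\lambda X}]=\infty$ for all $\lambda>0$.
\item[(iii)] Assume \eqref{STEPS} and let $\theta_0$ be deterministic. Suppose that, for some
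$\nu>1$, $|y|^{1+\nu}f(y)$ stays between two positive constants as $y\to-\infty$. Then, for
every $x<\vta$, there are $c,C>0$ such that for all large $n$,
\begin{equation}\label{SPEED}
c\,n^{1/(2-a)}\log n\leq-\log\dP_F(\vt_n\leq x)\leq C\,n^{1/(2-a)}\log n.
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}
Take a Student distribution with $\nu>1$ degrees of freedom. The empirical superquantile
understates the risk by a fixed amount with exponentially small probability. No exceedance
procedure with $e_+=1$ has this property. The cause is the left tail, although the shape of
that tail has no influence on $\vta$.
\end{rem}

\section{Our change of measure approach}\label{S-A}

We shall often use the Gibbs inequality: if $\varphi$ is $Q$-integrable, then
\begin{equation}\label{GIBBS}
\int\varphi\,dQ-K(Q|F)\leq\log\int e^\varphi dF,
\end{equation}
with equality when $dQ$ is proportional to $e^\varphi dF$. We also need two continuity
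properties of $S$. If $Q_j\to Q$ weakly, the quantile functions converge almost everywhere and
are uniformly bounded below on $[\alpha,1)$. By \eqref{RU} and Fatou's lemma, $S$ is therefore
weakly lower semicontinuous. By Vitali's theorem, $S(Q_j)\to S(Q)$ if in addition the positive
parts are uniformly integrable. Set
$$
\Lambda(\lambda,u)=\log\dE_F\bigl[e^{\lambda\ell(u,X)}\bigr]\qquad\text{and}\qquad
\Lambda(\lambda)=\sup_{x\in\dR}\{\lambda x-I_F(x)\}.
$$

\begin{lem}\label{L-RATE}
Let $F\in\cD$.
\begin{itemize}
\item[(i)] The function $I_F$ is finite, positive and nonincreasing on $(-\infty,\vta)$, zero
at $\vta$, and finite and nondecreasing on $[\vta,\infty)$. The function $J_F$ is continuous
and equals $I_F$ on $[\vta,\infty)$.
\item[(ii)] We have $J_F(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$, where one may
restrict to $\lambda\leq0$ if $x<\vta$ and to $\lambda\geq0$ if $x>\vta$. If $\lambda\leq0$,
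then $\Lambda(\lambda)=\sup_u\Lambda(\lambda,u)$. If $\lambda\geq0$ and $F\in\cG$, then
$\Lambda(\lambda)=\Lambda(\lambda,u_\lambda)$ for some $u_\lambda\in\dR$.
\item[(iii)] Let $\delta>0$. If $x>\vta$, there is $Q\in\cG$ with $S(Q)>x$ and
$K(Q|F)<I_F(x)+\delta$. If $x<\vta$, there are $t\in[0,1]$ and $Q_1,Q_2\in\cG$ with
$K(Q_i|F)<\infty$ and
\begin{equation}\label{TWO}
\begin{aligned}
tS(Q_1)+(1-t)S(Q_2)&<x,\\
tK(Q_1|F)+(1-t)K(Q_2|F)&<J_F(x)+\delta.
\end{aligned}
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(i) Uniform distributions on unit intervals show that $I_F$ is finite. Hence $J_F$ is finite
and convex, thus continuous. If $S(Q)<\infty$, the map $r\mapsto S((1-r)F+rQ)$ is a finite
infimum of affine functions on $[0,1]$. It is concave and upper semicontinuous, hence
continuous. Since $K((1-r)F+rQ|F)\leq K(Q|F)$, the monotonicity statements follow. If
$K(Q_j|F)\to0$, then $Q_j\to F$ weakly and $\liminf S(Q_j)\geq\vta$, which gives positivity.
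Finally, $x\mapsto\inf\{K(Q|F):x\leq S(Q)<\infty\}$ is convex because $S$ is concave. It is a
minorant of $I_F$ and equals $I_F$ on $[\vta,\infty)$.

(ii) The first formula is Fenchel duality, and the restriction on the sign follows from
$\Lambda(\lambda)\geq\lambda\vta$. Moreover, $\Lambda(\lambda)$ is the supremum of
$\lambda S(Q)-K(Q|F)$ over all $Q$ with $S(Q)<\infty$. For $\lambda\leq0$, insert \eqref{RU},
exchange the two suprema and apply \eqref{GIBBS}.

Let $\lambda>0$ and $F\in\cG$. By \eqref{RU} and \eqref{GIBBS},
$\Lambda(\lambda)\leq\Lambda(\lambda,u)$ for all $u$. The function $\Lambda(\lambda,\cdot)$ is
differentiable, and it tends to infinity at $\pm\infty$ by Jensen's inequality. At a minimizer
$u_\lambda$,
$$
\dE_F\bigl[e^{\lambda\ell(u_\lambda,X)}(\rI_{\{X\leq u_\lambda\}}-\alpha)\bigr]=0.
$$
So $u_\lambda$ is the $\alpha$-quantile of the distribution $Q$ proportional to
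$e^{\lambda\ell(u_\lambda,\cdot)}dF$, and $\lambda S(Q)-K(Q|F)=\Lambda(\lambda,u_\lambda)$.

(iii) Let $Q$ have density $q$, with $S(Q)$ and $K(Q|F)$ finite. We approximate it in three
stages. First, condition on $\{y:|y|\leq M,\ q(y)\leq M\}$ with $M$ large. Next, convolve with
a narrow, smooth, compactly supported kernel. At both stages the entropy converges by
dominated convergence, since $\log f$ is locally bounded. Last, mix in a small proportion of a
fixed smooth positive density bounded by a multiple of $e^{-y^2}f(y)$. By convexity, this
raises the entropy by an arbitrarily small amount. At each stage $S$ converges by uniform
integrability. We obtain $Q_j\in\cG$ with $S(Q_j)\to S(Q)$ and $\limsup K(Q_j|F)\leq K(Q|F)$.

If $x>\vta$, apply this to a near minimizer in \eqref{DEFI} at a point slightly larger than
$x$. If $x<\vta$, choose $x'<x$ with $J_F(x')<J_F(x)+\delta$. On the line, $J_F(x')$ is the
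infimum of $tI_F(x_1)+(1-t)I_F(x_2)$ over all convex combinations $x'=tx_1+(1-t)x_2$, see
\cite[Corollary 17.1.5]{Rock}. Apply the approximation to near minimizers at $x_1$ and $x_2$.
\end{proof}

Let us record the benchmark. For $F\in\cG$, the Chernoff bound applied to the inequality
$S(F_n)\leq n^{-1}\sum_{k\leq n}\ell(u_\lambda,X_k)$ gives the first line below. The second
holds for $F\in\cD$. It is Sanov's upper bound \cite[Theorem 6.2.10]{DZ} for the weakly closed
set $\{S\leq x\}$.
\begin{equation}\label{EMP}
\begin{aligned}
\dP_F(S(F_n)\geq x)&\leq\exp(-nI_F(x))&&\text{if }x>\vta,\\
\dP_F(S(F_n)\leq x)&\leq\exp(-nI_F(x)+o(n))&&\text{if }x<\vta.
\end{aligned}
\end{equation}

Our lower bounds adapt the argument of \cite{Bahadur} to a sample whose distribution changes
once. Before the change, consistency forces the procedure to hide the lower part of the
sample, and only the visible part contributes to the cost. For $Q\in\cG$ with density $q$ and
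$u=Q^{-1}(\alpha)$, let
\begin{equation}\label{DEFKA}
K_\alpha(Q|F)=\alpha\log\frac{\alpha}{F(u)}+\int_u^\infty q(y)\log\frac{q(y)}{f(y)}\,dy.
\end{equation}
This is the relative entropy between the laws of $X\vee u$ under $Q$ and under $F$. Hence
\begin{equation}\label{DPI}
K_\alpha(Q|F)\leq K(Q'|F)\quad\text{for every distribution $Q'$ which agrees with $Q$ on }
(u,\infty).
\end{equation}
Denote by $\cO_n$ the $\sigma$-field generated by \eqref{OBS}.

\begin{lem}\label{L-KEY}
Fix an exceedance procedure, $t\in[0,1]$ and $Q_1,Q_2\in\cG$. Under $\dP_n^*$, let
$X_1,\ldots,X_n$ be independent, the first $\lfloor tn\rfloor$ with distribution $Q_1$ and the
others with distribution $Q_2$. Let $F\in\cD$ satisfy $K(Q_i|F)<\infty$ for $i=1,2$, and let
$$
c>tK_\alpha(Q_1|F)+(1-t)K(Q_2|F).
$$
Then, for any events $A_n\in\cO_n$,
\begin{equation}\label{KEY}
\dP_n^*(A_n)\leq e^{cn}\,\dP_F(A_n)+o(1).
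\end{equation}
\end{lem}

\begin{proof}
Let $r_i(\theta,y)$ equal $Q_i(\theta)/F(\theta)$ if $y\leq\theta$ and $q_i(y)/f(y)$ if
$y>\theta$. Put $i(k)=1$ for $k\leq tn$ and $i(k)=2$ otherwise. Given $\cO_{k-1}$, the
likelihood ratio of $X_k\vee\theta_{k-1}$ is $r_{i(k)}(\theta_{k-1},X_k)$. The logarithm of
the density of $\dP_n^*$ with respect to $\dP_F$ on $\cO_n$ is therefore
$$
L_n=\sum_{k=1}^n\log r_{i(k)}(\theta_{k-1},X_k).
$$
Note that $r_i(\theta,X)=\dE_F[(q_i/f)(X)\,|\,X\vee\theta]$. By Jensen's inequality,
$\kappa_i(\theta)=\dE_{Q_i}[\log r_i(\theta,X)]$ lies in $[0,K(Q_i|F)]$. The same inequality
for the convex function $z(\log z-M)^+$ gives
$$
\dE_{Q_i}\bigl[(\log r_i(\theta,X)-M)^+\bigr]\leq\dE_{Q_i}\bigl[(\log(q_i/f)(X)-M)^+\bigr].
$$
In the other direction, $\dP_{Q_i}(\log r_i(\theta,X)<-s)\leq e^{-s}$. So truncating
$\log r_i(\theta,X)$ at $\pm M$ changes it in $L^1(Q_i)$ by at most some $\eps_M$, which does
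not depend on $\theta$ and tends to zero. By orthogonality of martingale differences,
$$
\dE_n^*\Bigl|L_n-\sum_{k=1}^n\kappa_{i(k)}(\theta_{k-1})\Bigr|\leq M\sqrt n+2n\eps_M
$$
for every $M$, and the left-hand side is $o(n)$.

Up to time $\lfloor tn\rfloor$, the thresholds have the same law under $\dP_n^*$ as under
$\dP_{Q_1}$, where they converge in probability to $u_1=Q_1^{-1}(\alpha)$. The function
$\kappa_1$ is bounded and continuous, and $\kappa_1(u_1)=K_\alpha(Q_1|F)$. Thus
$n^{-1}\sum_{k\leq tn}\kappa_1(\theta_{k-1})\to tK_\alpha(Q_1|F)$ in $L^1$. Since
$\kappa_2\leq K(Q_2|F)$, we get $\dP_n^*(L_n>cn)\to0$. Finally,
$\dP_n^*(A_n\cap\{L_n\leq cn\})\leq e^{cn}\dP_F(A_n)$.
\end{proof}

\section{Proofs of the lower bounds}\label{S-LB}

\subsection{The trade-off}
Write $\kl(\alpha,p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$. We construct
two distributions whose superquantiles lie on opposite sides of $-1$. Once the lower values
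are hidden, each is almost the cheapest way for the other to cross that level.

\begin{lem}\label{L-PAIR}
Let $\alpha<p'<p<1$, $0<\eps<\min(\alpha/2,1-p)$ and $\delta>0$. There are $F_0,F_1\in\cG$,
with densities in bounded ratio to each other, such that $S(F_1)<-1<S(F_0)$ and
\begin{align}
K(F_1|F_0)&\leq p\log(1/\eps),& I_{F_0}(-1)&\geq\kl(\alpha,2\eps),\label{PAIR0}\\
K_\alpha(F_0|F_1)&=\kl(\alpha,p),& I_{F_1}(-1)&\geq\kl(\alpha,p')-\delta.\label{PAIR1}
\end{align}
\end{lem}

\begin{proof}
Let $R>1$. Choose $F_0\in\cG$ whose density $f_0$ is $2(1-\alpha)$ times the standard normal
density on $[0,\infty)$, and such that $F_0(-1)\leq2\eps$ and $F_0(-R-1)\geq\eps$. Its
$\alpha$-quantile is $0$, so $S(F_0)>0$.

Choose a smooth function $\psi_1\leq1$, bounded below by a positive constant and equal to
$(1-p)/(1-\alpha)$ on $[0,\infty)$, with $\eta=\int_{-\infty}^0\psi_1f_0\leq p-p'$. Choose a
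smooth function $\psi_2$ lying between the indicators of $(-\infty,-R-1]$ and $(-\infty,-R]$.
Let $F_1$ have density $\psi f_0$, where
$$
\psi=\psi_1+\frac{p-\eta}{\int\psi_2f_0}\,\psi_2\ \leq\ 1+\frac p\eps\ \leq\ \frac1\eps.
$$
Then $F_1\in\cG$, $F_1(0)=p$ and $F_1(-R)\geq p'$. On $[0,\infty)$, the function $\psi$ is a
constant smaller than one. This gives the left halves of \eqref{PAIR0} and \eqref{PAIR1}.

Let $S(Q)=-1$. Then $Q^{-1}(\alpha)\leq-1$, so $Q(-1)\geq\alpha>2\eps\geq F_0(-1)$. Hence
$K(Q|F_0)\geq\kl(\alpha,2\eps)$, which completes \eqref{PAIR0}. Taking $u=-R$ in \eqref{RU},
we also find $\int(y+R)^+dQ\geq(1-\alpha)(R-1)$. Apply \eqref{GIBBS} with
$$
\varphi(y)=\frac{s(y+R)^+}{R},\qquad s=\log\frac{(1-\alpha)p'}{\alpha(1-p')}>0.
$$
The restriction of $F_1$ to $[0,\infty)$ does not depend on $R$. Therefore, as $R\to\infty$,
$$
\dE_{F_1}[e^{\varphi(X)}]\leq p'+(1-p')e^s+e^s\,\dE_{F_1}\bigl[e^{sX^+/R}-1\bigr]
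=\frac{p'}{\alpha}+o(1).
$$
It follows that
$I_{F_1}(-1)\geq s(1-\alpha)-\log(p'/\alpha)-o(1)=\kl(\alpha,p')-o(1)$. Finally,
$$
S(F_1)\leq\dE_{F_1}[\ell(-R,X)]\leq-R+\frac{(1-p')R+\dE_{F_1}[X^+]}{1-\alpha},
$$
which tends to $-\infty$. Any sufficiently large $R$ will do.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-TRADE}]
Suppose that $e_++e_->1$ and fix $t$ with $1-e_-<t<e_+$. Choose $p\in(\alpha,1)$ with
$(1-t)p<\alpha e_-$. Then choose $p'\in(\alpha,p)$ and $\delta>0$ with
$t\,\kl(\alpha,p)<e_+(\kl(\alpha,p')-\delta)$. Since $\kl(\alpha,2\eps)\sim\alpha\log(1/\eps)$
as $\eps\to0$, a small $\eps$ satisfies $(1-t)p\log(1/\eps)<e_-\kl(\alpha,2\eps)$. The
distributions of Lemma \ref{L-PAIR} then satisfy
$$
tK_\alpha(F_0|F_1)<\cE_{F_1}(-1)\qquad\text{and}\qquad(1-t)K(F_1|F_0)<\cE_{F_0}(-1).
$$
Apply Lemma \ref{L-KEY} with $Q_1=F_0$ and $Q_2=F_1$. With $F=F_1$, the first inequality gives
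$\dP_n^*(T_n\geq-1)\to0$. With $F=F_0$, the second gives $\dP_n^*(T_n\leq-1)\to0$. The measure
$\dP_n^*$ is the same in both cases, so this is a contradiction.
\end{proof}

\begin{rem}
A lower threshold does not restore full efficiency. Suppose that the thresholds converge to
$F^{-1}(\beta)$ for some $0<\beta<\alpha$. Lemma \ref{L-KEY} then holds with $K_\beta$ in place
of $K_\alpha$. In Lemma \ref{L-PAIR}, take $\eps<\beta/2$ and replace $1-\alpha$ by $1-\beta$
in the definitions of $f_0$ and $\psi_1$. The only change in the conclusions is that
$K_\beta(F_0|F_1)=\kl(\beta,p)$. So $e_+=e_-=1$ is contradicted by any $t$ with
$1-\alpha/p<t<\kl(\alpha,p)/\kl(\beta,p)$. Such a $t$ exists for $p$ near $1$, because the two
bounds tend to $1-\alpha$ and $(1-\alpha)/(1-\beta)$.
\end{rem}

\subsection{The convex envelope}
Two distributions now share the time, the one with the higher quantile coming first. The hidden
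values of the first period might all be very low. A procedure with $e_+=1$ must allow for this
possibility.

\begin{proof}[\bf Proof of Theorem \ref{T-ENV}]
Let $\delta>0$ and take $t,Q_1,Q_2$ as in \eqref{TWO}. Put $u_i=Q_i^{-1}(\alpha)$ and
$s=tS(Q_1)+(1-t)S(Q_2)<x$. After exchanging the labels, and $t$ with $1-t$, if necessary, we
have $u_1\geq u_2$. We claim that
\begin{equation}\label{CLAIM}
\dP_n^*(T_n\geq x)\to0.
\end{equation}

Fix $0<\eta<x-s$ and a smooth function $\rho$ with
$\ell(u_2,\cdot)\leq\rho\leq\ell(u_2,\cdot)+\eta$. Let $G=(Q_1+Q_2)/2$. For $\lambda>0$, define
$dG_\lambda=z_\lambda^{-1}e^{-\lambda\rho}dG$, where $z_\lambda$ is the normalizing constant.
Since $\rho$ is bounded below, $G_\lambda\in\cG$. For every $Q$ with $S(Q)<\infty$,
\begin{equation}\label{TILT}
K(Q|G_\lambda)=K(Q|G)+\lambda\int\rho\,dQ+\log z_\lambda\ \geq\ \lambda S(Q)+\log z_\lambda.
\end{equation}
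In particular, $I_{G_\lambda}(x)\geq\lambda x+\log z_\lambda$, and $K(Q_i|G_\lambda)$ is finite
for $i=1,2$.

Let $Q_1'$ be the sum of the restriction of $Q_1$ to $(u_1,\infty)$ and the restriction of
$Q_2$ to $(-\infty,u_2]$. It is a probability measure, and because $u_1\geq u_2$,
$$
\int\ell(u_2,y)\,dQ_1'(y)=u_2+\frac1{1-\alpha}\int_{u_1}^\infty(y-u_2)\,dQ_1(y)=S(Q_1).
$$
Both $Q_1'$ and $Q_2$ are bounded by $2G$ as measures. Hence \eqref{DPI} and the equality in
\eqref{TILT} give
$$
0\leq tK_\alpha(Q_1|G_\lambda)+(1-t)K(Q_2|G_\lambda)
\leq\log2+\lambda(s+\eta)+\log z_\lambda<\lambda x+\log z_\lambda
$$
for $\lambda$ large. Fix such a $\lambda$. Taking $Q=G_\lambda$ in \eqref{TILT} gives
$\lambda S(G_\lambda)+\log z_\lambda\leq0$, so that $S(G_\lambda)<x$. As $e_+=1$, we have
$\cE_{G_\lambda}(x)\geq\lambda x+\log z_\lambda$. Lemma \ref{L-KEY}, applied to $G_\lambda$,
now proves \eqref{CLAIM}.

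We apply Lemma \ref{L-KEY} a second time, to $F$ itself, with $c=J_F(x)+\delta$ and
$A_n=\{T_n\leq x\}$. This is allowed by \eqref{TWO} and \eqref{DPI}. By \eqref{CLAIM}, we get
$\dP_F(T_n\leq x)\geq(1-o(1))e^{-cn}$. Letting $\delta\to0$ proves \eqref{ENV}.
\end{proof}

\section{Proofs of the attainability results}\label{S-UB}

\subsection{Procedures on the frontier}
We cut time into runs whose empirical superquantiles can be computed exactly. A run is closed
just before a hidden value could matter. Keeping a safety margin around the current order
statistic is an idea from the one-pass selection algorithm of Munro and Paterson \cite{MP}.

\begin{proof}[\bf Proof of Theorem \ref{T-SHARP}]
Put $\alpha_m=\alpha-m^{-1/3}$. Fix an integer $m_0>\max(3,\alpha^{-3})$ such that
$\sum_{m\geq m_0}2\exp(-m^{1/3}/8)\leq1/2$.

$\bullet$ \emph{The thresholds.} Let $\sigma_{-1}=\sigma_0=0$. Suppose that a run starts after
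time $\sigma=\sigma_j$, and let $H_m$ be the empirical distribution of
$X_{\sigma+1},\ldots,X_{\sigma+m}$. Set $\theta_{\sigma+m}=-\infty$ for
$0\leq m<\sigma^2+m_0$. For $m\geq\sigma^2+m_0$, compute
$$
c_m=\max\bigl(\theta_{\sigma+m-1},\,H_m^{-1}(\alpha_m)\bigr).
$$
If $mH_m(c_m)\leq\alpha m-1$, set $\theta_{\sigma+m}=c_m$. Otherwise close the run, and start
a new one after time $\sigma_{j+1}=\sigma+m$.

The thresholds are nondecreasing within a run. So the restriction of the function $H_m$ to
$[\theta_{\sigma+m-1},\infty)$ is known at time $\sigma+m$, and it determines $c_m$ and
$H_m(c_m)$. Moreover, either $\theta_{\sigma+m-1}=-\infty$ or the previous test was passed. In
both cases $mH_m(\theta_{\sigma+m-1})\leq\alpha(m-1)<\alpha m$. By \eqref{RU}, $S(H_m)$ is
therefore known as well, including at the closing time.

$\bullet$ \emph{The estimate.} For $\sigma_j<n\leq\sigma_{j+1}$, consider the two blocks of
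indices $(\sigma_{j-1},\sigma_j]$ and $(\sigma_j,n]$. Since $\sigma_{j-1}^2\leq\sigma_j$, their
total length $N$ is at least $n-\sqrt n$. Let $\kappa=\min(e,1-e)$, and retain a block if its
length is at least $\max(\kappa N,\sqrt N/2)$. The longer block is always retained. Among the
empirical superquantiles of the retained blocks, let $T_n$ be the smallest if $e\geq1/2$, and
the largest if $e<1/2$.

$\bullet$ \emph{Proof of \eqref{CLOSE}.} Let $F\in\cD$. Given the past at the start of a run,
the following observations are independent with distribution $F$. The inequality
$\dP(\|H_m-F\|_\infty>y)\leq2e^{-2my^2}$ of \cite{Massart} shows that, with conditional
probability at least $1/2$, we have $\|H_m-F\|_\infty\leq m^{-1/3}/4$ for all $m\geq m_0$. On
this event, by continuity of $F$,
$$
F\bigl(H_i^{-1}(\alpha_i)\bigr)\leq\alpha-\tfrac34i^{-1/3}\leq\alpha-\tfrac34m^{-1/3}
\qquad\text{for }m_0\leq i\leq m.
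$$
As $c_m$ is one of these $H_i^{-1}(\alpha_i)$, we get
$mH_m(c_m)\leq\alpha m-m^{2/3}/2\leq\alpha m-1$, and the run is never closed. Hence there is
almost surely a last run. In that run, for large $m$,
$$
H_m^{-1}(\alpha_m)\leq\theta_{\sigma+m}\leq H_m^{-1}(\alpha),
$$
so $\theta_n\to\ta$ by the Glivenko--Cantelli theorem. For large $n$, only the block
$(\sigma,n]$ is retained. Then $nS(F_n)$ and $(n-\sigma)T_n$ are the minima in $u$ of two sums
which differ by $\sum_{k\leq\sigma}\ell(u,X_k)$. The minimizers are empirical quantiles and
stay bounded, as does $T_n$. This proves \eqref{CLOSE}.

$\bullet$ \emph{The exponents.} Let $F\in\cG$, $x\neq\vta$ and $0<\delta<1$. Call a block
\emph{bad} if its empirical superquantile is at least $x$ when $x>\vta$, or at most $x$ when
$x<\vta$. By \eqref{EMP}, a deterministic block of length $m$ is bad with probability at most
$C\exp(-(1-\delta)mI_F(x))$, where $C$ does not depend on $m$. Disjoint deterministic blocks
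are independent.

At time $n$ there are $O(n^2)$ possible families of retained blocks. Each retained block has
length at least $\kappa n-\sqrt n$, and their total length is at least $(1-\kappa)n-2\sqrt n$.
By a union bound over the families, the event that some retained block is bad has exponent at
least $\kappa I_F(x)$. Likewise, the event that all are bad has exponent at least
$(1-\kappa)I_F(x)$.

If $e\geq1/2$, overestimation requires all retained blocks to be bad, and underestimation
requires at least one. If $e<1/2$, the roles are exchanged. In both cases $e_+\geq e$ and
$e_-\geq1-e$. Theorem \ref{T-TRADE} forces equality.
\end{proof}

\subsection{The two-time-scale algorithms}
Assume \eqref{STEPS} and let $\theta_0$ be deterministic. Put
$V_k=\rI_{\{X_k\leq\theta_{k-1}\}}-\alpha$ and
$$
R_n(u)=\sum_{k=1}^n(\theta_{k-1}-u)V_k.
$$
Subtracting the two updates in \eqref{ALGO} gives the identity below. The inequality holds
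because $V_k/(1-\alpha)$ is a subgradient of $\ell(\cdot,X_k)$ at $\theta_{k-1}$.
\begin{equation}\label{COMPARE}
\vt_n-\vh_n=\frac{R_n(0)}{(1-\alpha)n},\qquad
\vt_n\leq\frac1n\sum_{k=1}^n\ell(u,X_k)+\frac{R_n(u)}{(1-\alpha)n}.
\end{equation}
We control $R_n(u)$ through the telescoping identity of online gradient descent \cite{Zink}.
An additional argument is needed because the iterates are not confined to a compact set.

\begin{lem}\label{L-REG}
For all $F\in\cG$, $u\in\dR$ and $\eps>0$,
$$
\lim_{n\to\infty}\frac1n\log\dP_F\bigl(|R_n(u)|>\eps n\bigr)=-\infty.
$$
\end{lem}

\begin{proof}
By translation we may take $u=0$. Let $M\geq\max(1,|\theta_0|)$ and
$W_n=\sum_{k=1}^n(|\theta_k|-M)^+$. The constants $c$ and $C$ below depend on neither $M$ nor
$n$. For integers $s\geq0$ and $1\leq j\leq L$, we have $s+j\geq(j/L)(s+L)$. Therefore
\begin{equation}\label{SUMA}
\sum_{j=1}^Na_{s+j}\leq\frac{a_{s+L}\,L^aN^{1-a}}{1-a}\qquad\text{for }0\leq N\leq L.
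\end{equation}

$\bullet$ We first bound $W_n$. Fix $y\geq M$, and let $s+1,\ldots,s+L$ be a maximal string of
indices in $\{1,\ldots,n\}$ on which $\theta_k>y$. Then $\theta_s\leq y<\theta_{s+L}$. Let $N$
of these indices satisfy $X_k>\theta_{k-1}$. Since
$\theta_k-\theta_{k-1}=a_k(\rI_{\{X_k>\theta_{k-1}\}}-(1-\alpha))$ and the steps decrease,
$$
(1-\alpha)La_{s+L}\leq\sum_{j=1}^Na_{s+j}.
$$
By \eqref{SUMA}, $N\geq cL$. At each of these $N$ indices, $X_k>y-a_1$. The same argument
applies below $-y$, with $\alpha$ in place of $1-\alpha$. Thus
$\#\{k\leq n:|\theta_k|>y\}\leq C\,\#\{k\leq n:|X_k|>y-a_1\}$. Integration over $y\geq M$ gives
\begin{equation}\label{WN}
W_n\leq C\sum_{k=1}^n(|X_k|-M+a_1)^+.
\end{equation}

$\bullet$ Next, square \eqref{RM} and sum. With the convention $1/a_0=0$,
$$
2R_n(0)=\sum_{k=1}^n\theta_{k-1}^2\Bigl(\frac1{a_k}-\frac1{a_{k-1}}\Bigr)
-\frac{\theta_n^2}{a_n}+\sum_{k=1}^na_kV_k^2.
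$$
In the first sum, the terms with $|\theta_{k-1}|\leq2M$ contribute at most $4M^2/a_n$. The
others contribute at most $CW_n$, because $1/a_k-1/a_{k-1}\leq k^{a-1}/a_1$ and
$|\theta_{k-1}|\leq Ck^{1-a}$.

For the second term, suppose that $D=|\theta_n|>4M$ and put $L_0=(1-a)D/(2a_n)$. By
\eqref{SUMA} with $N=L$, we have $|\theta_{n-L}|\geq D/2$ for all integers
$0\leq L\leq\min(L_0,n)$. Since $|\theta_0|<D/2$, this forces $L_0<n$. Hence $W_n\geq L_0D/4$,
that is, $\theta_n^2/a_n\leq8W_n/(1-a)$. Together with \eqref{WN}, we obtain in all cases
$$
|R_n(0)|\leq C\bigl(M^2n^a+n^{1-a}\bigr)+C\sum_{k=1}^n(|X_k|-M+a_1)^+.
$$

$\bullet$ For any $\lambda>0$, the Chernoff bound now gives
$$
\limsup_{n\to\infty}\frac1n\log\dP_F(|R_n(0)|>\eps n)
\leq-\frac{\lambda\eps}2+\log\dE_F\bigl[e^{\lambda C(|X|-M+a_1)^+}\bigr].
$$
Let $M\to\infty$ and then $\lambda\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-LDP}]
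Let $F\in\cG$ and $x>\vta$. Use \eqref{COMPARE} with $u=u_\lambda$, Lemma \ref{L-REG} and the
Chernoff bound. For all $\lambda\geq0$ and $\eps>0$, they give
$$
\limsup_{n\to\infty}\frac1n\log\dP_F(\vt_n\geq x)\leq-\lambda(x-\eps)+\Lambda(\lambda).
$$
By Lemma \ref{L-RATE}, this is the upper bound in \eqref{LDPUP} for $\vt_n$.

Now let $F\in\cD$, $x<\vta$ and $\lambda\leq0$. Given the past, the conditional expectation of
$\exp(\lambda\ell(\theta_{k-1},X_k))$ is
$\exp\Lambda(\lambda,\theta_{k-1})\leq\exp\Lambda(\lambda)$. Hence
$\dP_F(\vt_n\leq x)\leq\exp(-n(\lambda x-\Lambda(\lambda)))$. Optimizing in $\lambda$ gives
$\dP_F(\vt_n\leq x)\leq\exp(-nJ_F(x))$.

For $F\in\cG$, both asymptotic upper bounds pass to $\vh_n$ by \eqref{COMPARE}, Lemma
\ref{L-REG} and the continuity of $J_F$. In particular, both algorithms have $e_+=1$. Theorem
\ref{T-TRADE} then gives $e_-=0$, and Theorem \ref{T-ENV} gives the lower bound in
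\eqref{LDPLOW} for all $F\in\cD$.

For the lower bound in \eqref{LDPUP}, take $Q\in\cG$ with $S(Q)>x$ and $K(Q|F)<I_F(x)+\delta$.
Under $\dP_Q$ we have $\theta_n\to Q^{-1}(\alpha)$ almost surely. Since $\ell$ is Lipschitz in
its first argument, the law of large numbers gives $\vt_n\to S(Q)$. By Lemma \ref{L-REG},
$\vh_n\to S(Q)$ as well. So $\dP_Q(T_n\geq x)\to1$, and Lemma \ref{L-KEY} with $t=0$ and
$Q_1=Q_2=Q$ concludes.
\end{proof}

\section{Light and heavy left tails}\label{S-T}

We finally prove Theorem \ref{T-TAIL}. The positivity of $I_F$ is part of Lemma \ref{L-RATE}.

\subsection{The shape of the envelope}
\begin{proof}[\bf Proof of Theorem \ref{T-TAIL} (i) and (ii)]
For (i), we use the one-dimensional case of McCann's displacement convexity \cite{McCann}.
Only $x<\vta$ needs attention. Take $t,Q_1,Q_2$ as in \eqref{TWO} and define $Q$ by
$Q^{-1}=tQ_1^{-1}+(1-t)Q_2^{-1}$. Then $S(Q)<x$ by \eqref{RU}. A change of variables gives
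$$
K(Q|F)=\int_0^1\Bigl(-\log f\bigl(Q^{-1}(v)\bigr)-\log(Q^{-1})'(v)\Bigr)dv,
$$
and likewise for $Q_1$ and $Q_2$. If $f$ is log-concave, the integrand is convex in $Q^{-1}$.
By monotonicity of $I_F$, we get $I_F(x)\leq K(Q|F)<J_F(x)+\delta$, which proves (i).

For (ii), note that $\ell(u,y)\geq u\vee y$, and that $\ell(u,y)=u$ when $y\leq u$. For
$\lambda>0$, Lemma \ref{L-RATE} therefore gives
$$
\sup_{u\in\dR}e^{-\lambda u}F(u)\leq e^{\Lambda(-\lambda)}\leq\dE_F[e^{-\lambda X}].
$$
If the left-hand side is finite, so is $\dE_F[e^{-\lambda X/2}]$. Hence $\Lambda$ is infinite
on the whole of $(-\infty,0)$ exactly when the left tail has no exponential moment. By Lemma
\ref{L-RATE} (ii), this is also exactly when $J_F$ vanishes on $(-\infty,\vta]$.
\end{proof}

\subsection{Polynomial tails}
Here the error is produced by one long excursion of the threshold. A similar mechanism is
known for time averages of reflected random walks \cite{DM}.

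\begin{proof}[\bf Proof of Theorem \ref{T-TAIL} (iii)]
Write $Z_k=\ell(\theta_{k-1},X_k)$ and $h=(1-a)/(2-a)$, so that $1-h=1/(2-a)$.

$\bullet$ \emph{Lower bound on the probability.} Let $m=\lceil An^{1-h}\rceil$, where $A$ will
be chosen later. The constants $c$ and $C$ do not depend on $A$. Let $B$ be the event that
$X_k\in(\theta_{k-1}-1,\theta_{k-1}]$ for $k\leq m$, and that
$X_k\in(\theta_{k-1},\theta_{k-1}+1]$ for $m<k\leq N$, where $N$ is the first index after $m$
with $\theta_N\geq\theta_0$.

On $B$, the thresholds up to time $N$ are deterministic. The index $N$ is the first one with
$\alpha\sum_{k\leq N}a_k\geq\sum_{k\leq m}a_k$, so $N\leq Cm<n$ for large $n$. Before time $N$,
the thresholds lie in $[\theta_0-Cm^{1-a},\theta_0]$. The assumption on $f$ thus gives
$\dP_F(B)\geq\exp(-Cm\log m)$. On $B$, we have $Z_k=\theta_{k-1}$ for $k\leq m$ and
$Z_k\leq\theta_0+1/(1-\alpha)$ for $m<k\leq N$. Therefore
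$$
\sum_{k=1}^NZ_k\leq-cm^{2-a}+Cm\leq-cA^{2-a}n+o(n).
$$
Also, $|\theta_N-\theta_0|\leq a_1$ on $B$. Since $(\theta-\ta)(F(\theta)-\alpha)\geq0$ for all
$\theta$, the conditional expectation of $(\theta_k-\ta)^2$ given the past is at most
$(\theta_{k-1}-\ta)^2+a_k^2$. As $\sum a_k^2<\infty$, we get $\dE_F[\,|Z_k|\mid B]\leq C$ for
all $k>N$. By Markov's inequality, $\sum_{N<k\leq n}Z_k\leq2Cn$ with probability at least $1/2$
given $B$. Choosing $cA^{2-a}>2C+|x|$ yields $\dP_F(\vt_n\leq x)\geq\dP_F(B)/2$ for large $n$.
This is the right half of \eqref{SPEED}.

$\bullet$ \emph{Upper bound on the probability.} Write $x=\vta-3\eps$. There is $M>0$ such that
$$
\dE_F[\ell(u,X)\wedge M]\geq\vta-\eps/2\qquad\text{for all }u\in\dR.
$$
Otherwise the inequality would fail along sequences $M_j\to\infty$ and
$u_j\to u\in[-\infty,\infty]$. The variables $\ell(u_j,X)\wedge M_j$ are at least $-|X|$, and
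they tend to $\ell(u,X)$ if $u$ is finite and to $+\infty$ otherwise. Fatou's lemma would then
contradict \eqref{RU}.

Fix $\gamma$ with $h/\nu<\gamma<h$, and let $D=n^\gamma$. Put
$\zeta(u,y)=(\ell(u,y)\wedge M)\vee(-D)$. For large $n$, we have
$|\zeta(u,y)|\leq D\wedge(M+|y|)$. Hence $\dE_F[\zeta(u,X)^2]/D\to0$ uniformly in $u$, by
dominated convergence. From $e^z\leq1+z+z^2$ for $|z|\leq1$, we obtain
$\dE_F[e^{-\zeta(u,X)/D}]\leq e^{-(\vta-\eps)/D}$ for large $n$ and all $u$. With
$\zeta_k=\zeta(\theta_{k-1},X_k)$, successive conditioning gives
\begin{equation}\label{TRUNC}
\dP_F\Bigl(\sum_{k=1}^n\zeta_k\leq n(\vta-2\eps)\Bigr)\leq\exp(-\eps n^{1-\gamma}).
\end{equation}

Let $N_D$ be the number of $k\leq n$ with $X_k\leq-D$. Every downward step of the threshold
from a position below $-D$ requires such an observation. So, once $D\geq|\theta_0|$, the
thresholds up to time $n$ are at least $-D-a_1-\sum_{k\leq N_D}a_k$. Since
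$Z_k\geq\theta_{k-1}\vee X_k$,
$$
\sum_{k=1}^n(\zeta_k-Z_k)\leq\sum_{k=1}^n(-D-\theta_{k-1})^+\rI_{\{X_k\leq-D\}}
\leq CN_D^{2-a}.
$$
Thus $\vt_n\leq x$ implies either the event in \eqref{TRUNC} or $N_D\geq r$, where
$r=\lceil cn^{1-h}\rceil$ for some $c>0$. The variable $N_D$ is binomial and
$F(-D)\leq CD^{-\nu}$, so
$$
\dP_F(N_D\geq r)\leq\binom nrF(-D)^r\leq\bigl(Cn^{h-\gamma\nu}\bigr)^r.
$$
As $h-\gamma\nu<0$ and $1-\gamma>1-h$, the left half of \eqref{SPEED} follows.
\end{proof}

\end{document}
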